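\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\hb}{\widehat\beta_{n,m}}
\newcommand{\tO}{\widetilde O_P}
\newcommand{\cS}{\mathcal S}

\title{The moment threshold for asymptotic normality in semi-supervised unmatched linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression vector can be estimated from $m$ matched pairs, $n$ unmatched covariates and $n$ unmatched responses by maximizing an empirical likelihood. Balabdaoui and Chen proved asymptotic normality of this estimator for bounded covariates, a noise density proportional to $\exp(-|t/d|^\alpha)$ with integer $\alpha$, and $m/n\to\lambda\in(0,1)$. They left the case of Gaussian covariates as a conjecture. We show that a finite moment of any order greater than $\max(3,2\alpha)$ is enough, for every real $\alpha\ge1$ and a wider class of noise densities. The exponent cannot be lowered: for a covariate with all moments of smaller order, even root-$n$ consistency can fail. The result proves the conjecture, allows an intercept, and extends to $\lambda=0$ when the unmatched information is nonsingular, under a mild condition ensuring consistency. For Gaussian covariates and noise, where this information is singular, we also find the limit law when $m/n\to0$. In that setting the usual normal approximation holds if and only if $m/\sqrt n\to\infty$.
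\end{abstract}

\section{Background and contributions}

\subsection{An overview}

Let
\[
Y=\beta_0^\top X+\epsilon ,
\]
where $X\in\R^p$, the vector $\beta_0$ is unknown, and $\epsilon$ is independent of $X$ with a known density $f$. When covariates and responses are sampled separately, $\beta_0$ can only be learned by comparing the law of $Y$ with that of $\beta^\top X+\epsilon$. \citet{AB} base a deconvolution least squares estimator on this comparison. It need not identify $\beta_0$; see \citet{BSS}. To remove the ambiguity, \citet{BC} add a matched sample and introduce the semi-supervised learning empirical maximum likelihood estimator (SSLEMLE). Their main result, Theorem 2, gives its limit law when $X$ is bounded and has a density, $f(t)\propto\exp(-|t/d|^\alpha)$ for an integer $\alpha\ge1$, and the ratio of the sample sizes tends to some $\lambda\in(0,1)$. They compute the resulting statistical gain for Gaussian $X$, and point out that the formula is a conjecture because such an $X$ is unbounded. Their later paper \citep{BC2} treats binary responses, again with $\lambda\in(0,1)$. It admits Gaussian covariates, but the marginal law of the response is then described by a single probability, and no density has to be estimated in its tails.

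The SSLEMLE is also close to simulated maximum likelihood with one set of draws shared by all observations. \citet{SG} and \citet{AGHL} prove asymptotic normality of such estimators under high-level conditions, with an additional variance term caused by the draws. The form of the covariance is therefore well understood. Our question is for which covariate distributions and sample sizes the normal limit is valid. The difficulty is that the likelihood evaluates the logarithm of an estimated density at every response. If $X$ is unbounded, some responses may lie far from all fitted values, and the relative error of the estimated density at those points does not tend to zero.

\subsection{The SSL setting and contributions}

We observe three independent samples: i.i.d.\ copies $(X_k,Y_k)$, $k\le m$, of $(X,Y)$, i.i.d.\ copies $\tX_i$, $i\le n$, of $X$, and i.i.d.\ copies $\tY_j$, $j\le n$, of $Y$. Put
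\[
q_\beta(y)=\E f(y-\beta^\top X),\qquad \hat q_\beta(y)=\frac1n\sum_{i=1}^nf(y-\beta^\top\tX_i).
\]
An SSLEMLE $\hb$ is a measurable maximizer over $\R^p$ of
\[
\ell_{n,m}(\beta)=\frac{U(\beta)+M(\beta)}{n+m},\qquad
U(\beta)=\sum_{j=1}^n\log\hat q_\beta(\tY_j),\qquad
M(\beta)=\sum_{k=1}^m\log f(Y_k-\beta^\top X_k).
\]
We study this estimator as it stands, without trimming or tuning. The contributions are the following.
\begin{itemize}
\item We prove asymptotic normality when $\E\|X\|^\kappa<\infty$ for some $\kappa>\max(3,2\alpha)$. The covariate needs no density, $f$ only has to satisfy growth conditions with a real exponent $\alpha\ge1$, and every $\lambda\in(0,\infty)$ is allowed. The case $\lambda=0$ is covered under additional conditions (Theorem~\ref{thm:clt}).
\item We show that $\max(3,2\alpha)$ is the exact threshold for every $\alpha\ge1$ (Theorem~\ref{thm:sharp}). It equals $3$ for Laplace noise and $4$ for Gaussian noise.
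\item We prove the conjectured formula for the gain with Gaussian covariates (Corollary~\ref{cor:gain}).
\item In the Gaussian model we let $m/n\to0$, with $m\to\infty$ arbitrarily slowly, and find a transition at $m\asymp\sqrt n$. Below it, the coverage of the usual confidence ellipsoid tends to zero (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec:cons} deals with existence and consistency. Section~\ref{sec:weak} contains the limit theorems, and Section~\ref{sec:disc} lists what remains open. The main results are proved in Appendix A, using lemmas proved in Appendix B.

\section{The SSLEMLE with unbounded covariates}\label{sec:cons}

\subsection{Existence}

Fix a real number $\alpha\ge1$ and let $\kappa_\alpha=\max(3,2\alpha)$. We work under the following assumptions.
\begin{description}
\item[(B0)] $f=e^{-\rho}$, where $\rho$ is continuous on $\R$ and continuously differentiable outside a finite set. With $\phi=\rho'$ outside that set and $\phi=0$ on it, there are $c,C>0$ such that
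\[
|\phi(t)|\le C(1+|t|)^{\alpha-1},\qquad \rho(t)\ge c|t|^\alpha-C,\qquad t\in\R .
\]
\item[(B1)] $m=m(n)\to\infty$ and $m/n\to\lambda\in[0,\infty)$.
\item[(B2)] $\E\|X\|^\kappa<\infty$ for some $\kappa>\kappa_\alpha$, and $\E[XX^\top]$ is nonsingular.
\end{description}
Assumption (B0) holds for $f(t)\propto\exp(-|t/d|^\alpha)$. It also holds for logistic and asymmetric Laplace densities with $\alpha=1$, and for finite Gaussian mixtures with $\alpha=2$. Assumption (B2) permits discrete and constant coordinates. The hypotheses of \citet[Theorem 2]{BC} imply (B0)--(B2) with $\lambda>0$.

\begin{lemma}\label{lem:exist}
Under (B0), $\ell_{n,m}$ has a maximizer whenever $X_1,\dots,X_m$ span $\R^p$. Under (B2), this is almost surely the case for all large $m$.
\end{lemma}

We define $\hb$ arbitrarily when there is no maximizer.

\subsection{Consistency}

Let $F_\beta$ be the distribution function of $q_\beta$, and let $\Delta(\beta)=\sup_y|F_\beta(y)-F_{\beta_0}(y)|$. We write $\tO(a_n)$ for a quantity that is $O_P(a_n\log^Cn)$ for some constant $C$.

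\begin{theorem}\label{thm:cons}
Under (B0)--(B2), $\hb=O_P(1)$ and
\begin{equation}\label{eq:cons}
n\Delta(\hb)^2+m\min\big(\|\hb-\beta_0\|^2,1\big)=\tO(n^{\alpha/\kappa}).
\end{equation}
In particular, $\hb\to_P\beta_0$ under the following condition.
\begin{description}
\item[(B3)] Either $m\ge n^\gamma$ for some $\gamma>\alpha/\kappa$ and all large $n$, or $q_\beta=q_{\beta_0}$ only for $\beta=\beta_0$.
\end{description}
\end{theorem}

Since $\alpha/\kappa<1/2$, (B3) holds when $m\ge\sqrt n$, and in particular when $\lambda>0$. If $X$ has all moments, any $\gamma>0$ will do.

\section{Weak convergence and statistical gain}\label{sec:weak}

\subsection{Asymptotic normality}

Define
\[
s(y)=\frac{\E[X(\phi f)(y-\beta_0^\top X)]}{q_{\beta_0}(y)}=\E[X\phi(\epsilon)\mid Y=y],\qquad
\psi(x)=\E[s(Y)\mid X=x].
\]
Both $s(Y)$ and $\psi(X)$ are centered and square integrable. The matrices
\[
\Gamma_1=\E[s(Y)s(Y)^\top],\qquad \Gamma_2=\E[\psi(X)\psi(X)^\top],\qquad \Sigma_2=\E[\phi(\epsilon)^2]\,\E[XX^\top]
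\]
are those of \citet{BC}, and $\Sigma_2$ is positive definite.

\begin{theorem}\label{thm:clt}
Assume (B0)--(B2). If $\lambda=0$, assume also that (B3) holds and $\Gamma_1$ is nonsingular. Let $H=\Gamma_1+\lambda\Sigma_2$. Then
\[
\sqrt n(\hb-\beta_0)=H^{-1}Z_n+o_P(1),\qquad
Z_n=\frac1{\sqrt n}\Big(\sum_{j=1}^ns(\tY_j)-\sum_{i=1}^n\psi(\tX_i)+\sum_{k=1}^mX_k\phi(\epsilon_k)\Big),
\]
where $\epsilon_k=Y_k-\beta_0^\top X_k$. Consequently,
\[
\sqrt{n+m}\,(\hb-\beta_0)\to_d\mathcal N(0,\Sigma_{\rm SSL}),\qquad
\Sigma_{\rm SSL}=(1+\lambda)H^{-1}(H+\Gamma_2)H^{-1}.
\]
\end{theorem}

The proof separates the responses according to whether $nq_{\beta_0}(\tY_j)$ exceeds $\log^2n$. Where it does, $\hat q_{\beta_0}$ is comparable to $q_{\beta_0}$. The quadratic term of the likelihood then comes from the identity $\int\hat q_\beta=1$, so no second derivative of $f$ is needed. The other responses are controlled by a counting argument in the spirit of the nearest neighbor lemma of \citet{Stone}: each unmatched covariate has a noticeable effect on only polylogarithmically many of them. Their total contribution to the score is
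\[
\tO\big(n^{2/(\kappa+1)}+n^{\alpha/\kappa}\big).
\]
The two exponents are below $1/2$ exactly when $\kappa>3$ and $\kappa>2\alpha$.

\subsection{Sharpness of the moment condition}

Both restrictions reflect the behavior of the estimator. The first arises when many responses miss the fitted values by a small distance, all on the same side. The second arises when a few responses miss them by a large distance.

\begin{theorem}\label{thm:sharp}
Let $\alpha\ge1$, $f(t)\propto\exp(-|t/d|^\alpha)$, $p=1$, $\beta_0=1$ and $m/n\to\lambda\in(0,\infty)$. There is a distribution of $X$ on $(0,\infty)$ with $\E X^\kappa<\infty$ for all $0<\kappa<\kappa_\alpha$, for which
\[
\sqrt n\,|\hb-\beta_0|\to_P\infty
\]
along a subsequence of sample sizes.
\end{theorem}

In this example $\Sigma_{\rm SSL}$ is finite, because $\E X^2<\infty$. For Gaussian noise, least squares on the matched pairs alone is still asymptotically normal at the rate $\sqrt m$. It is therefore the use of the unmatched data that destroys root-$n$ consistency.

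\subsection{The statistical gain with Gaussian covariates}

In this subsection and the next, $\epsilon\sim\mathcal N(0,\sigma^2)$ and $X\sim\mathcal N(\mu,\Sigma_X)$ with $\Sigma_X$ positive definite. Put $\tau^2=\beta_0^\top\Sigma_X\beta_0$ and $w=\tau^2+\sigma^2$. The gain is the volume of the asymptotic confidence ellipsoid of the matched least squares estimator, divided by that of the SSLEMLE.

\begin{corollary}\label{cor:gain}
If $m/n\to\lambda\in(0,\infty)$, the conclusion of Theorem~\ref{thm:clt} holds for all $\beta_0$, $\mu$, $\Sigma_X$ and $\sigma>0$. The gain equals
\begin{equation}\label{eq:gain}
\frac{\det(\Sigma_2+\Gamma_1/\lambda)}{\sqrt{\det\Sigma_2\,\det(\Sigma_2+(\Gamma_1+\Gamma_2)/\lambda)}} .
\end{equation}
\end{corollary}

Indeed, (B0) holds with $\alpha=2$, (B2) holds for every $\kappa$, and the matched estimator has asymptotic covariance $\Sigma_2^{-1}/m$. The closed form of \eqref{eq:gain} is due to \citet[Theorem 3]{BC}. The limit theorem was the missing step, so their conjecture is proved.

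\subsection{A vanishing fraction of matched pairs}

Theorem~\ref{thm:clt} suggests approximating the law of $\hb-\beta_0$ by $\mathcal N(0,C_{n,m})$, where
\[
C_{n,m}=(n\Gamma_1+m\Sigma_2)^{-1}\big(n\Gamma_1+n\Gamma_2+m\Sigma_2\big)(n\Gamma_1+m\Sigma_2)^{-1}.
\]
Large gains require a small ratio $m/n$, so it matters how small this ratio may be.

Let $\beta_0\ne0$. If $\mu=0$, put $k=1$ and $\theta(\beta)=\beta^\top\Sigma_X\beta$. If $\mu\ne0$, put $k=2$ and $\theta(\beta)=(\beta^\top\Sigma_X\beta,\ \beta^\top\mu)^\top$, and assume that $\mu$ and $\Sigma_X\beta_0$ are not collinear. Then $q_\beta$ depends on $\beta$ only through $\theta(\beta)$, and the Jacobian $D$ of $\theta$ at $\beta_0$ has rank $k$. Suppose that $p>k$, which is the case where $\Gamma_1$ is singular. Choose a $p\times(p-k)$ matrix $B$ with $DB=0$ and $B^\top\Sigma_2B=I_{p-k}$. Let $\Upsilon$ be the upper left $k\times k$ block of $\operatorname{diag}(2w^2+2\tau^4,\ w+\tau^2)$.

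\begin{theorem}\label{thm:gauss}
In this setting, let $m\to\infty$ and $m/n\to0$. Then
\begin{equation}\label{eq:joint}
\Big(\sqrt m(\hb-\beta_0),\ \sqrt n\big(\theta(\hb)-\theta(\beta_0)\big)\Big)\to_d(B\xi,V),
\end{equation}
where $\xi\sim\mathcal N(0,I_{p-k})$ and $V\sim\mathcal N(0,\Upsilon)$ are independent. Moreover:
\begin{itemize}
\item[(i)] $C_{n,m}^{-1/2}(\hb-\beta_0)\to_d\mathcal N(0,I_p)$ if and only if $m/\sqrt n\to\infty$.
\item[(ii)] If $m/\sqrt n\to0$, then
\[
2m\,\beta_0^\top\Sigma_X(\hb-\beta_0)\to_d-\xi^\top B^\top\Sigma_XB\xi,\qquad
(\hb-\beta_0)^\top C_{n,m}^{-1}(\hb-\beta_0)\to_P\infty .
\]
\end{itemize}
\end{theorem}

This is an instance of mixed-rates asymptotics, a subject studied in general by \citet{Rad}. The unmatched data hold the estimator within a distance of order $n^{-1/2}$ of the curved surface $\{\theta(\beta)=\theta(\beta_0)\}$. Along the surface the error has order $m^{-1/2}$, which moves the estimator by order $1/m$ away from the tangent space. The matrix $C_{n,m}$ ignores this displacement.

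\section{Conclusions and discussion}\label{sec:disc}

The normal limit of the SSLEMLE is governed by the moment exponent $\max(3,2\alpha)$. In the singular Gaussian model it also requires $m\gg\sqrt n$. For smaller matched samples, \eqref{eq:joint} shows that normality is restored by using $\theta(\beta)$ as part of the coordinate system.

Some questions are not settled here. Theorems~\ref{thm:clt} and~\ref{thm:sharp} do not decide whether a finite moment of order exactly $\kappa_\alpha$ suffices. The combination of $\lambda=0$ with a singular $\Gamma_1$ is treated only in the setting of Theorem~\ref{thm:gauss}. Finally, $f$ is known and has at most exponential tails, and we make no claim that the SSLEMLE is efficient.

\section*{Appendix A: Proofs of the main results}

The constants $c,C>0$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to one. Factors written $O_P$, $\tO$ or $o_P$ are uniform in $\beta$ over the stated range. We put
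\[
h=\beta-\beta_0,\quad \hat h=\hb-\beta_0,\quad q=q_{\beta_0},\quad\hat q=\hat q_{\beta_0},\quad T_i=\beta_0^\top\tX_i,\quad\Lambda=U+M .
\]
We may assume that $\tY_j=T_j'+\epsilon_j'$, where the unobserved $(T'_j,\epsilon'_j)$ are i.i.d.\ copies of $(\beta_0^\top X,\epsilon)$, independent of the other samples. By (B0), $f$ is bounded and Lipschitz, $\rho(t)\le C(1+|t|)^\alpha$, and $\PP(|\epsilon|>t)\le Ce^{-ct}$. Increments of $\beta\mapsto\log\hat q_\beta(y)$ along segments are line integrals of
\[
\hat s_\beta(y)=\frac{\sum_i\tX_i(\phi f)(y-\beta^\top\tX_i)}{\sum_if(y-\beta^\top\tX_i)} .
\]
Under (B2), set
\[
K=n^{1/\kappa},\qquad N=n^{1/(\kappa+1)},\qquad r_0=\log^2n,\qquad b=\tfrac13(1-\kappa_\alpha/\kappa),\qquad\delta_n=n^{-b}/K .
\]
Then $N\le K$, $\sqrt n\,\delta_n\ge n^{1/6}$, and
\begin{equation}\label{eq:scales}
\max(K^3,K^{2\alpha})=n^{1-3b},\qquad KN^{1-1/\kappa}=N^2,\qquad N^2+K^\alpha\le2n^{1/2-c}.
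\end{equation}
Define the dense region and the set of sparse responses by
\[
G=\{y:|y|\le K,\ q(y)\ge r_0/n\},\qquad \cS=\{j:\tY_j\notin G\}.
\]
Write $U=U^{\rm d}+U^{\rm s}$, where $U^{\rm s}$ is the part of the sum with $j\in\cS$.

\subsection*{A.1 Proofs for Section~\ref{sec:cons}}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The function $\Lambda$ is continuous and at most $C(n+m)-c\sum_k|Y_k-\beta^\top X_k|^\alpha$. If the $X_k$ span $\R^p$, this bound tends to $-\infty$ as $\|\beta\|\to\infty$. The second claim follows from the strong law for $m^{-1}\sum_kX_kX_k^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Boundedness of $f$ and Jensen's inequality give
\[
\sup_\beta U(\beta)-U(\beta_0)\le Cn+\frac Cn\sum_{i,j}(1+|\tY_j-T_i|)^\alpha=O_P(n).
\]
By Lemma~\ref{lem:matched}(a), $\|\hb\|^\alpha\le C+O_P(n/m)$. Hence $\|\hb\|\le n$ with high probability. Lemmas~\ref{lem:matched}(b), \ref{lem:sparse}(a) and~\ref{lem:global} now give
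\[
0\le\Lambda(\hb)-\Lambda(\beta_0)\le\tO(K^\alpha)-cn\Delta(\hb)^2-cm\min(\|\hat h\|^2,1),
\]
which is \eqref{eq:cons}. In particular $\Delta(\hb)\to_P0$.

Suppose that $\|\beta_l\|\to\infty$ and $\beta_l/\|\beta_l\|\to u$. Then $|\beta_l^\top X+\epsilon|\to\infty$ on the event $\{u^\top X\ne0\}$, which has positive probability. Thus $\liminf_l\Delta(\beta_l)>0$. It follows that $\Delta$ is bounded away from zero outside some ball, and $\hb=O_P(1)$.

Under the first alternative in (B3), consistency is immediate from \eqref{eq:cons}. Under the second, it holds because $\Delta$ is continuous and vanishes only at $\beta_0$.
\end{proof}

\subsection*{A.2 Proofs for Section~\ref{sec:weak}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Theorem~\ref{thm:cons}, $\hat h\to_P0$. We first check that
\begin{equation}\label{eq:curv}
n\Delta(\beta)^2+m\|h\|^2\ge cn\|h\|^2
\end{equation}
for small $h$ and large $n$. This is clear if $\lambda>0$. Let $\lambda=0$. Since $f$ is Lipschitz,
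\[
F_\beta(y)-F_{\beta_0}(y)=-h^\top\E[Xf(y-\beta_0^\top X)]+O(\|h\|^2)
\]
uniformly in $y$. The linear term has derivative $h^\top s(y)q(y)$ in $y$ almost everywhere. As $\Gamma_1$ is nonsingular, that term vanishes identically only for $h=0$. Its supremum norm is therefore a norm in $h$, and \eqref{eq:curv} follows.

Combining $\Lambda(\hb)\ge\Lambda(\beta_0)$ with \eqref{eq:curv} and Lemmas~\ref{lem:matched}(b), \ref{lem:sparse}(b) and~\ref{lem:global}, we get
\[
(c-o_P(1))\,n\|\hat h\|^2\le\tO(N)+\tO(KN+K^\alpha)\|\hat h\| .
\]
By \eqref{eq:scales},
\[
K\|\hat h\|=\tO\Big(\sqrt{K^2N/n}+\frac{K^2N+K^{\alpha+1}}n\Big)=\tO(n^{-3b/2}).
\]
Hence $\|\hat h\|\le\delta_n$ with high probability. On the ball $\|h\|\le\delta_n$, Lemmas~\ref{lem:matched}(c), \ref{lem:sparse}(c) and~\ref{lem:local} give
\[
\Lambda(\beta)-\Lambda(\beta_0)=\sqrt n\,h^\top Z_n-\frac n2h^\top Hh+o_P(1)(1+n\|h\|^2).
\]
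By independence of the samples, $Z_n\to_d\mathcal N(0,H+\Gamma_2)$. So $h^*=H^{-1}Z_n/\sqrt n$ also lies in this ball with high probability. The inequality $\Lambda(\hb)\ge\Lambda(\beta_0+h^*)$ yields
\[
n(\hat h-h^*)^\top H(\hat h-h^*)\le o_P(1)(1+n\|\hat h-h^*\|^2).
\]
Therefore $\sqrt n(\hat h-h^*)\to_P0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By rescaling $X$ and $\epsilon$, we may take $d=1$. Let
\[
(\nu,L)=\begin{cases}(\lceil n^{1/4}\rceil,\ \log^3n),&\alpha\le3/2,\\ (\lceil\log n\rceil,\ n^{1/(2\alpha)}),&\alpha>3/2.\end{cases}
\]
For $\nu<l\le2\nu$, call $a_l=3lL$ a heavy site and $a_l+L$ a light site. Let the measure $\pi_n$ give mass $n^{-1}\log^2n$ to each heavy site and mass $1/n$ to each light site. Its total mass $|\pi_n|$ is $o(n^{-1/2})$, and its largest site is $o(\sqrt n)$. For large $n$ we have $L\ge\log^3n$ and
\begin{equation}\label{eq:sites}
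\nu^2L^\alpha\ge\sqrt n\log^2n,\qquad \int x^\kappa d\pi_n(x)=O(n^{-c_\kappa})\ \text{ with $c_\kappa>0$, for each }0<\kappa<\kappa_\alpha .
\end{equation}

\emph{Step 1: a distribution depending on $n$.} Fix $t>0$ and a finitely supported probability measure $Q$ on $(0,\infty)$. Let $X\sim(1-|\pi_n|)Q+\pi_n$. We claim that
\begin{equation}\label{eq:escape}
\PP(\sqrt n|\hat h|\le t)\to0 .
\end{equation}
Call a point occupied if it equals some $\tX_i$. With high probability, all heavy sites and all atoms of $Q$ are occupied, and $\max_j|\epsilon'_j|\le\log^2n$. Consider $|h|\le(t+1)/\sqrt n$, so that $hx=o(1)$ uniformly over the support of $X$. There are three types of unmatched responses. In each case below, the covariates that we omit from $\hat s_\beta(\tY_j)$ have relative weight at most $e^{-cL^\alpha}$ each. Omitting them changes $\hat s_\beta(\tY_j)$ by $O(n^{-2})$.

\emph{Type 1: $T_j'$ is an occupied site.} Every other point of the support is at distance at least $L$ from $T'_j$. Hence
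\[
\hat s_\beta(\tY_j)=T_j'\phi(\epsilon'_j-hT'_j)+O(n^{-2}).
\]

\emph{Type 2: $T'_j=a_l+L$ is an unoccupied light site.} The occupied site $a_l$ is at distance $L$, and all other occupied points are at distance at least $2L$. Hence
\[
\hat s_\beta(\tY_j)=a_l\phi(L+\epsilon'_j-ha_l)+O(n^{-2})\ge c\nu L^\alpha .
\]
The light sites are unoccupied with probability at least $1/4$ each, and these events are negatively correlated. By Chebyshev's inequality, at least $\nu/5$ of them are unoccupied with high probability. Given the $\tX_i$, the number of responses of type 2 is then binomial with mean at least $\nu/5$. So it is at least $\nu/10$ with high probability.

\emph{Type 3: $T_j'$ is an atom of $Q$.} Let $q^Q_\beta$ be the density of $\beta X+\epsilon$ for $X\sim Q$, and let $s^Q_\beta$ be its score in $\beta$. The empirical frequencies of the atoms equal their $Q$-masses up to factors $1+O_P(n^{-1/2})$. Hence, uniformly in $j$,
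\[
\hat s_\beta(\tY_j)=s^Q_\beta(\tY_j)+O_P(n^{-1/2})(1+|\tY_j|)^{\alpha-1}.
\]
Given its type, $\tY_j$ has density $q_1^Q$. Also $|s^Q_\beta(y)|\le C(1+|y|)^{\alpha-1}$, and $\int s_\beta^Qq_1^Q=\int s_\beta^Q(q_1^Q-q_\beta^Q)=O(|h|)$.

Let $Z(h)$ be the sum of the leading terms of types 1 and 3 and of the matched scores $X_k\phi(\epsilon_k-hX_k)$. Condition on all observed covariates, on the types, and on the $T'_j$ of type 1. The summands are then independent. A term $x\phi(\epsilon-hx)$ has second moment $O(x^2)$, and by \eqref{eq:kl} it has mean $O(|h|x^2)$. Since $\E X^2$ is bounded in $n$, we have $S:=n+\sum_j(T_j')^2+\sum_kX_k^2\mathbf 1=O_P(n)$, where $j$ runs over type 1. The conditional mean of $|Z(h)|$ is at most $C(|h|S+\sqrt S)$. By Fubini's theorem,
\[
\int_{|h|\le(t+1)/\sqrt n}|Z(h)|\,dh=O_P(1).
\]
The same bound holds for the sum of the remainders of types 1 and 3. By \eqref{eq:sites}, type 2 contributes at least $c\sqrt n\log^2n$ to the derivative of $\Lambda$ on the whole interval. Therefore
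\[
\Lambda\big(1+(t+1)/\sqrt n\big)-\sup_{|h|\le t/\sqrt n}\Lambda(1+h)\ge c\log^2n-O_P(1),
\]
which proves \eqref{eq:escape}.

\emph{Step 2: a fixed distribution.} Let $Q_0$ be the point mass at $1$, and let $n_0=1$. Given $Q_{l-1}$, use Step 1 to choose $n_l\ge2n_{l-1}$ such that $|\pi_{n_l}|\le2^{-l}/n_{l-1}$ and such that, at sample size $n_l$,
\[
\PP(\sqrt{n_l}\,|\hat h|\le l)\le1/l\qquad\text{under}\quad Q_l=(1-|\pi_{n_l}|)Q_{l-1}+\pi_{n_l}.
\]
The $Q_l$ converge in total variation to a probability measure $Q_\infty\le Q_0+\sum_l\pi_{n_l}$. By \eqref{eq:sites}, it has all positive moments of order less than $\kappa_\alpha$. Its distance from $Q_l$ is at most $2^{-l}/n_l$. So the laws of the data at sample size $n_l$ under $Q_l$ and $Q_\infty$ are within $C2^{-l}$ in total variation, and $X\sim Q_\infty$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
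Write $\theta_0=\theta(\beta_0)$ and $q_\beta=g_{\theta(\beta)}$, where $g_\theta$ is a normal density with score $\dot\ell_\theta$. With $z=(y-\beta_0^\top\mu)/\sqrt w$, the coordinates of $\dot\ell_{\theta_0}(y)$ are the first $k$ of $(z^2-1)/(2w)$ and $z/\sqrt w$. Let $\mathcal I$ and $\mathcal J$ be the covariance matrices of $\dot\ell_{\theta_0}(Y)$ and $\E[\dot\ell_{\theta_0}(Y)\mid X]$. They are the upper left $k\times k$ blocks of
\[
\operatorname{diag}\Big(\frac1{2w^2},\frac1w\Big)\qquad\text{and}\qquad\operatorname{diag}\Big(\frac{\tau^4}{2w^4},\frac{\tau^2}{w^2}\Big).
\]
Thus $\Gamma_1=D^\top\mathcal ID$, $\Gamma_2=D^\top\mathcal JD$ and $\Upsilon=\mathcal I^{-1}(\mathcal I+\mathcal J)\mathcal I^{-1}$. By Theorem~\ref{thm:cons}, $\Delta(\hb)\to_P0$, and so $\theta(\hb)\to_P\theta_0$.

\emph{Step 1: a uniform decomposition of $U$.} Let $\mathcal O_\eta=\{\beta:\|\theta(\beta)-\theta_0\|<\eta\}$, a bounded open set. Let $\mathbb H$ be the $L_2$ Sobolev space of order $p+1$ on $\mathcal O_{2\eta}$. By the interior Sobolev inequality, $\|\cdot\|_{C^1(\mathcal O_\eta)}\le C\|\cdot\|_{\mathbb H}$. Put $L_\beta(x,y)=f(y-\beta^\top x)/q_\beta(y)$. For small $\eta$,
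\begin{equation}\label{eq:sob}
\E\|L_\cdot(\tX_1,\tY_1)\|_{\mathbb H}^2<\infty .
\end{equation}
To see this, note that $L_\beta^2$ times the density of $(\tX_1,\tY_1)$ is the exponential of a quadratic polynomial in $(x,y)$, with coefficients continuous in $\beta$. Its quadratic part is negative definite in $x$. When $\theta(\beta)=\theta_0$, integrating out $x$ leaves the coefficient $1/(2w)-1/(2\tau^2+\sigma^2)<0$ for $y^2$. By compactness, the quadratic part is uniformly negative definite on $\mathcal O_{2\eta}$ for small $\eta$. Differentiation in $\beta$ only introduces polynomial factors, so \eqref{eq:sob} holds. (For a single $\beta$, the role of this second moment for smoothed empirical measures is known from \citealp{GGNP}.)

Let $e_j(\beta)=\hat q_\beta(\tY_j)/q_\beta(\tY_j)-1=n^{-1}\sum_i\{L_\beta(\tX_i,\tY_j)-1\}$. Given $\tY_j$, this is an average of centered i.i.d.\ elements of $\mathbb H$. Hence $\E\sum_j\|e_j\|^2_{\mathbb H}\le C$.

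Moreover, $\max_j\|e_j\|_{\mathbb H}\to_P0$. Indeed, split $L$ according to whether $\|L\|_{\mathbb H}\le A$, and center both parts given $\tY_j$. This gives $e_j=e_j'+e_j''$, where $\E\sum_j\|e_j'\|_{\mathbb H}^4\le CA^4/n$, and $\E\sum_j\|e_j''\|_{\mathbb H}^2\to0$ as $A\to\infty$, uniformly in $n$. It follows that $\sum_j\{\log(1+e_j)-e_j\}$ is $O_P(1)$ in $C^1(\mathcal O_\eta)$.

Next let $\chi_\beta(x)=\int L_\beta(x,y)q(y)\,dy-1$, so that $\E\chi_\beta(X)=0$. The kernel $L_\beta(x,y)-1-\chi_\beta(x)$ is centered in each argument. Its values at different pairs $(\tX_i,\tY_j)$ are therefore orthogonal, and $\E\|\sum_je_j-\sum_i\chi_\cdot(\tX_i)\|_{\mathbb H}^2\le C$. We have shown that
\begin{equation}\label{eq:gdec}
U(\beta)=\sum_j\log g_{\theta(\beta)}(\tY_j)+\sum_i\chi_\beta(\tX_i)+S_n(\beta),\qquad\|S_n\|_{C^1(\mathcal O_\eta)}=O_P(1).
\end{equation}

\emph{Step 2: the joint limit.} With $\theta_t=\theta_0+t(\theta(\beta)-\theta_0)$, we have $\chi_\beta=-(\theta(\beta)-\theta_0)^\top\zeta_\beta$, where
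\[
\zeta_\beta(x)=\int f(y-\beta^\top x)\int_0^1\dot\ell_{\theta_t}(y)\frac{g_{\theta_0}(y)}{g_{\theta_t}(y)}\,dt\,dy .
\]
On $\mathcal O_{2\eta}$, the ratio in the integrand is at most $Ce^{C\eta y^2}$. So $\zeta_\beta(x)$ and its derivatives in $\beta$ are bounded by polynomials in $\|x\|$ times $e^{C\eta\|x\|^2}$. For small $\eta$, each coordinate of $\zeta_\cdot(X)$ thus has a finite second moment in $\mathbb H$. Therefore $n^{-1/2}\sum_i\{\zeta_\beta(\tX_i)-\E\zeta_\beta(X)\}$ is $O_P(1)$ in $C^1(\mathcal O_\eta)$. Also $\zeta_{\beta_0}(X)=\E[\dot\ell_{\theta_0}(Y)\mid X]$.

Put $v=\sqrt n(\theta(\beta)-\theta_0)$. A Taylor expansion of the normal log-likelihood in \eqref{eq:gdec} gives, on $\mathcal O_\eta$,
\begin{equation}\label{eq:gexp}
U(\beta)-U(\beta_0)=v^\top\Xi_n-\tfrac12v^\top\mathcal Iv+O_P(1)\|h\|(1+\|v\|)+\Big(o_P(1)+O_P(1)\frac{\|v\|}{\sqrt n}\Big)\|v\|^2,
\end{equation}
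where
\[
\Xi_n=n^{-1/2}\Big(\sum_j\dot\ell_{\theta_0}(\tY_j)-\sum_i\zeta_{\beta_0}(\tX_i)\Big)\to_d\mathcal N(0,\mathcal I+\mathcal J).
\]
Here the $C^1$ bounds are used through the mean value theorem for small $h$, and as supremum bounds for other $h$.

Let $\hat v$ be the value of $v$ at $\hb$. Since $\hat v/\sqrt n\to_P0$, \eqref{eq:gexp} and Lemma~\ref{lem:matched}(b) give
\[
c\|\hat v\|^2+cm\min(\|\hat h\|^2,1)\le O_P(1)(1+\|\hat v\|).
\]
Thus $\hat v$ and $\sqrt m\,\hat h$ are $O_P(1)$.

Let $E=\Sigma_2^{-1}D^\top(D\Sigma_2^{-1}D^\top)^{-1}$. Then $DE=I_k$, $B^\top\Sigma_2E=0$ and $h=B(B^\top\Sigma_2h)+E(Dh)$. By the inverse function theorem, $u=\sqrt mB^\top\Sigma_2h$ and $v$ are coordinates on a fixed neighborhood of $\beta_0$. Since $m/n\to0$, we have $\sqrt m\,h=Bu+o(1)$ uniformly for bounded $(u,v)$. By \eqref{eq:gexp} and Lemma~\ref{lem:matched}(c), uniformly for bounded $(u,v)$,
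\[
\Lambda(\beta)-\Lambda(\beta_0)=u^\top B^\top V_m-\tfrac12\|u\|^2+v^\top\Xi_n-\tfrac12v^\top\mathcal Iv+o_P(1),
\]
where $V_m=m^{-1/2}\sum_{l\le m}X_l\phi(\epsilon_l)$. Hence $(\hat u,\hat v)=(B^\top V_m,\mathcal I^{-1}\Xi_n)+o_P(1)$, which proves \eqref{eq:joint}.

\emph{Step 3: the transition.} In the basis formed by the columns of $B$ and $E$, the quadratic forms $\Gamma_1$, $\Gamma_2$ and $\Sigma_2$ are block diagonal. The covariance $C_{n,m}$ becomes $\operatorname{diag}(I_{p-k}/m,\Upsilon_n/n)$ with $\Upsilon_n\to\Upsilon$. So, up to a deterministic orthogonal transformation,
\[
C_{n,m}^{-1/2}\hat h=\big(\hat u,\ \Upsilon_n^{-1/2}\sqrt nD\hat h\big).
\]
Let $\mathbf e$ be the first unit vector of $\R^k$. Since $\theta$ is quadratic, we have the identity
\begin{equation}\label{eq:curved}
\sqrt nD\hat h=\hat v-\frac{\sqrt n}m\,(m\hat h^\top\Sigma_X\hat h)\,\mathbf e .
\end{equation}
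Here $m\hat h^\top\Sigma_X\hat h\to_d\xi^\top B^\top\Sigma_XB\xi$, which is almost surely positive.

If $\sqrt n/m\to0$, the standardized vector tends to $\mathcal N(0,I_p)$. If $\sqrt n/m$ tends to a positive finite number along a subsequence, the limit of $(\hat u,\Upsilon_n^{-1/2}\sqrt nD\hat h)$ has nonzero mean. If $\sqrt n/m\to\infty$ along a subsequence, its norm tends to infinity in probability. Convergence to $\mathcal N(0,I_p)$ is unaffected by deterministic orthogonal transformations, so this proves (i) and the second part of (ii). The first part of (ii) is the first coordinate of \eqref{eq:curved}, multiplied by $m/\sqrt n$.
\end{proof}

\section*{Appendix B: Auxiliary results and their proofs}

Assumptions (B0)--(B2) are in force. The first two lemmas are standard and are included in the form we need.

\begin{lemma}\label{lem:max}
Let $O_1,\dots,O_n$ be i.i.d. Suppose that the functions $g_h$, $\|h\|\le\delta$, satisfy $g_0=0$ and $|g_h-g_{h'}|\le\|h-h'\|F$. Then, with $C_p$ depending only on $p$,
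\[
\E\sup_{\|h\|\le\delta}\frac{|\sum_i\{g_h(O_i)-\E g_h(O_i)\}|}{(1+\sqrt n\|h\|)^{3/2}}\le C_p\{\E F(O_1)^2\}^{1/2}.
\]
\end{lemma}

\begin{proof}
By the bracketing inequality for Lipschitz classes \citep[Example 19.7 and Corollary 19.35]{vdV}, the expected supremum of the numerator over $\|h\|\le r$ is at most $C_p\sqrt n\,r\{\E F^2\}^{1/2}$. Sum over the shells with outer radii $2^l/\sqrt n$, $l\ge0$.
\end{proof}

\begin{lemma}\label{lem:matched}
Let $V_m=m^{-1/2}\sum_kX_k\phi(\epsilon_k)$.
\begin{itemize}
\item[(a)] With high probability, $M(\beta)-M(\beta_0)\le m(C-c\|\beta\|^\alpha)$ for all $\beta$.
\item[(b)] On $\R^p$, $M(\beta)-M(\beta_0)\le O_P(1)-cm\min(\|h\|^2,1)$.
\item[(c)] On any sequence of balls shrinking to $\beta_0$,
\[
M(\beta)-M(\beta_0)=\sqrt m\,h^\top V_m-\frac m2h^\top\Sigma_2h+o_P(1)(1+m\|h\|^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the uniform law of large numbers, $\inf_{\|u\|=1}m^{-1}\sum_k|u^\top X_k|^\alpha$ has a positive limit. Together with (B0) and $|y-t|^\alpha\ge2^{1-\alpha}|t|^\alpha-|y|^\alpha$, this gives (a).

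The Kullback--Leibler divergence $\mathcal K(u)=\E[\rho(\epsilon-u)-\rho(\epsilon)]$ is positive for $u\ne0$, and
\begin{equation}\label{eq:kl}
\mathcal K'(u)=-\E\phi(\epsilon-u)=-\int\phi(t)f(t+u)\,dt,\qquad\mathcal K'(0)=0,\qquad\mathcal K''(u)=\E[\phi(\epsilon-u)\phi(\epsilon)].
\end{equation}
The function $\mathcal K''$ is continuous and bounded in absolute value by $C(1+|u|)^{\alpha-1}$. Hence $\E\mathcal K(h^\top X)=\frac12h^\top\Sigma_2h+o(\|h\|^2)$, and $\E\mathcal K(h^\top X)\ge c_R\|h\|^2$ for $\|h\|\le R$.

Apply Lemma~\ref{lem:max} to $g_h=\rho(\epsilon)-\rho(\epsilon-h^\top X)$, with the square integrable function $F=C\|X\|(1+|\epsilon|+R\|X\|)^{\alpha-1}$. For $\|h\|\le R$ we get
\[
M(\beta)-M(\beta_0)\le O_P(1)(1+\sqrt m\|h\|)^{3/2}-c_Rm\|h\|^2\le O_P(1)-\tfrac12c_Rm\|h\|^2 .
\]
Taking $R$ large and using (a) proves (b). For (c), apply Lemma~\ref{lem:max} to $g_h-h^\top X\phi(\epsilon)$ on $\|h\|\le\delta$, with $F=\|X\|\sup_{|u|\le\delta\|X\|}|\phi(\epsilon-u)-\phi(\epsilon)|$. By dominated convergence, $\E F^2\to0$ as $\delta\to0$.
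\end{proof}

The next lemma describes where the sparse responses lie. Put
\[
r_j=\max\big(r_0,\min_i|\tY_j-T_i|\big),\qquad \cS_r=\{j\in\cS:r\le r_j<2r\},\qquad r\in\{r_0,2r_0,4r_0,\dots\}.
\]

\begin{lemma}\label{lem:geom}
\begin{itemize}
\item[(a)] $\PP(Y\notin G)\le CNr_0/n$, and $G$ has Lebesgue measure at most $CN$. The event
\[
\Omega_n=\Big\{\max_i\|\tX_i\|\le K,\ \ \sup_G|\hat q/q-1|\le\tfrac12\Big\}
\]
has high probability.
\item[(b)] With high probability, the following holds for all $r$. The set $\cS_r$ is empty if $r>CK$, and each interval of length $r$ contains at most $Cr_0^2$ of the $\tY_j$ with $j\in\cS_r$.
\item[(c)] For each $\gamma\ge0$, $\sum_{j\in\cS}r_j^\gamma=\tO(N+K^\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\PP(|Y|>N)\le CN^{-\kappa}=CN/n$. The first two claims follow by treating $[-N,N]$ and its complement separately. Since $X$ and $Y$ have finite moments of order $\kappa$, with high probability $\max_i\|\tX_i\|\le K$ and $\max_j|\tY_j|\le K$. For $y\in G$, Chernoff's inequality for bounded nonnegative variables gives $\PP(|\hat q(y)/q(y)-1|>1/4)\le2e^{-cr_0}$. Take a union bound over an $n^{-2}$-net of $G$, and use that $q$ and $\hat q$ are Lipschitz with the same constant as $f$.

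(b) The first claim follows from the bounds on the maxima. For an integer $l$, the number of responses in $[l,l+1)\cap\{q<r_0/n\}$ is binomial with mean at most $r_0$. By Chernoff's inequality, with high probability it is at most $Cr_0$ for all $|l|\le K+1$. This settles the case $r=r_0$.

For $r\ge2r_0$, order the $2n$ i.i.d.\ variables $T_i$, $T'_j$, breaking ties at random. Any $l$ given positions are all held by primed variables with probability at most $2^{-l}$. So with high probability, every interval that contains no $T_i$ contains at most $C\log n$ of the $T_j'$. Also $\max_j|\epsilon'_j|\le r_0\le r/2$ with high probability. If $j\in\cS_r$, then $T_j'$ is thus at distance at least $r/2$ from every $T_i$. If in addition $\tY_j$ lies in a given interval of length $r$, then $T'_j$ lies in the concentric interval of length $2r$. Cut the latter into eight equal pieces. A piece that contains such a $T'_j$ contains no $T_i$, and the claim follows.

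(c) By (b), for any $R>0$,
\[
|\cS_r|\le Cr_0^2(R/r+1)+R^{-\kappa}\sum_j|\tY_j|^\kappa .
\]
The choice $R=(nr)^{1/(\kappa+1)}$ gives $|\cS_r|\le\tO(1)(K/r)^{\kappa/(\kappa+1)}$, uniformly in $r\le CK$. There are $O(\log n)$ such values of $r$. On $[1,CK]$, the function $r^\gamma(K/r)^{\kappa/(\kappa+1)}$ is largest at an endpoint, where it equals $N$ or a constant times $K^\gamma$.
\end{proof}

\begin{lemma}\label{lem:sparse}
\begin{itemize}
\item[(a)] On $\R^p$, $U^{\rm s}(\beta)-U^{\rm s}(\beta_0)\le\tO(K^\alpha)$.
\item[(b)] For $\|h\|\le1$, $|U^{\rm s}(\beta)-U^{\rm s}(\beta_0)|\le\tO(KN+K^\alpha)\|h\|+o_P(n)\|h\|^2$.
\item[(c)] For $\|h\|\le1/K$, $|U^{\rm s}(\beta)-U^{\rm s}(\beta_0)|\le\tO(N^2+K^\alpha)\|h\|=o_P(\sqrt n)\|h\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{lem:geom}. Part (a) follows from $\hat q_\beta\le C$, the bound $\log\hat q(\tY_j)\ge-\log n-Cr_j^\alpha$, and Lemma~\ref{lem:geom}(c).

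Let $d_j=r_j+K\|h\|$. Some $\beta^\top\tX_i$ lies within $d_j$ of $\tY_j$, so the denominator of $\hat s_\beta(\tY_j)$ is at least $\exp(-Cd_j^\alpha)$. By (B0), there is a constant $A\ge1$ such that
\[
|(\phi f)(t)|\exp(Cd_j^\alpha)\le\exp(-d_j^\alpha)\le n^{-3}\qquad\text{for }|t|>Ad_j .
\]
Consequently,
\begin{equation}\label{eq:near}
\|\hat s_\beta(\tY_j)\|\le1+Cd_j^{\alpha-1}\max\big\{\|\tX_i\|:|\tY_j-\beta^\top\tX_i|\le Ad_j\big\}.
\end{equation}

For (b), bound the maximum by $K$ and use $(K\|h\|)^{\alpha-1}\le1+K^{\max(\alpha-1,1)}\|h\|$. Lemma~\ref{lem:geom}(c) gives
\[
\sum_{j\in\cS}\|\hat s_\beta(\tY_j)\|\le\tO(KN+K^\alpha)+\tO(NK^{\max(\alpha,2)})\|h\| .
\]
By \eqref{eq:scales}, $NK^{\max(\alpha,2)}\le n^{1-3b}$. Integrating along the segment from $\beta_0$ to $\beta$ proves (b).

For (c), we have $d_j\le2r_j$, and every index in the maximum in \eqref{eq:near} satisfies $|\tY_j-T_i|\le3Ar_j$. Among all indices satisfying this last inequality, let $i(j)$ maximize $\|\tX_i\|$. It does not depend on $h$. For fixed $i$ and $r$, the responses with $j\in\cS_r$ and $i(j)=i$ lie in an interval of length $12Ar$. By Lemma~\ref{lem:geom}(b), each $i$ is therefore selected at most $Cr_0^2\log n$ times in total. Hence $\sum_{j\in\cS}\|\tX_{i(j)}\|^\kappa=\tO(n)$. H\"older's inequality and Lemma~\ref{lem:geom}(c) now give
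\[
\sum_{j\in\cS}r_j^{\alpha-1}\|\tX_{i(j)}\|\le\tO(K)\Big(\sum_{j\in\cS}r_j^{(\alpha-1)\kappa/(\kappa-1)}\Big)^{1-1/\kappa}=\tO\big(KN^{1-1/\kappa}+K^\alpha\big).
\]
Together with \eqref{eq:near} and \eqref{eq:scales}, this proves (c).
\end{proof}

For the dense region we use repeatedly that, because $f$ is bounded,
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\frac1n\sum_ig(\tX_i)f(y-T_i)\Big)\le\frac Cn\E[g(X)^2f(y-\beta_0^\top X)].
\end{equation}
In particular, $\operatorname{Var}\hat q(y)\le Cq(y)/n$. The next proof applies the classical square-root likelihood ratio argument, as in \citet{WS}, conditionally on the unmatched covariates.

\begin{lemma}\label{lem:global}
For $\|\beta\|\le n$, $U^{\rm d}(\beta)-U^{\rm d}(\beta_0)\le\tO(N)-cn\Delta(\beta)^2$.
\end{lemma}

\begin{proof}
Let $\mathcal H_\beta^2=1-\int\sqrt{\hat q_\beta q}$. Given the $\tX_i$, the mean of $\prod_{j\notin\cS}\sqrt{\hat q_\beta(\tY_j)/q(\tY_j)}$ is
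\[
\Big(\int_G\sqrt{\hat q_\beta q}+\PP(Y\notin G)\Big)^n\le\exp(-n\mathcal H_\beta^2+CNr_0).
\]
Fix $A>0$ and take an $n^{-A}$-net of $\{\|\beta\|\le n\}$ with polynomially many points. By Markov's inequality, with high probability all points of the net satisfy
\[
\sum_{j\notin\cS}\log\frac{\hat q_\beta}q(\tY_j)\le-2n\mathcal H_\beta^2+CNr_0 .
\]
The distribution functions of $\hat q_\beta$ and $q$ differ by at most $\sqrt2\mathcal H_\beta$. Those of $\hat q_\beta$ and $q_\beta$ differ by at most the largest discrepancy between the empirical and true laws of $\tX_1$ over half-spaces. Half-spaces form a VC class, so this discrepancy is $O_P(n^{-1/2})$. Thus $\Delta(\beta)^2\le4\mathcal H_\beta^2+O_P(1/n)$. On $\Omega_n$, the function $U^{\rm d}$ is $n^C$-Lipschitz on the ball, and $\Delta$ is Lipschitz. For $A$ large we conclude that, on the whole ball,
\[
\sum_{j\notin\cS}\log\frac{\hat q_\beta}q(\tY_j)\le-\frac n2\Delta(\beta)^2+\tO(N).
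\]

It remains to bound $\sum_{j\notin\cS}\log(q/\hat q)(\tY_j)$ from above. Let $e=(\hat q/q-1)\mathbf 1_G$. On $\Omega_n$ this sum is at most $\sum_j(e^2-e)(\tY_j)$. By \eqref{eq:var} and Lemma~\ref{lem:geom}(a), $\E\sum_je^2(\tY_j)\le CN$. The same bound holds for the expected conditional variance of $\sum_je(\tY_j)$ given the $\tX_i$. Its conditional mean is $-n\int_{G^c}(\hat q-q)$, whose expected absolute value is at most $2n\PP(Y\notin G)\le CNr_0$. So the sum is at most $\tO(N)$.
\end{proof}

\begin{lemma}\label{lem:local}
For $\|h\|\le\delta_n$,
\[
U^{\rm d}(\beta)-U^{\rm d}(\beta_0)=h^\top\Big(\sum_js(\tY_j)-\sum_i\psi(\tX_i)\Big)-\frac n2h^\top\Gamma_1h+o_P(1)(1+n\|h\|^2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an envelope for the error in the score.} For large $n$, all $t$ and all $|u|\le n^{-b}$,
\[
|f(t-u)-f(t)|\le n^{-b/2}f(t)+n^{-2}.
\]
This follows from the bound on $\phi$ if $|t|\le r_0$, and from the bound on $\rho$ otherwise. Let $R_h=\hat q_\beta/\hat q$. On $\Omega_n$ we have $|h^\top\tX_i|\le n^{-b}$ for all $i$, and hence
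\begin{equation}\label{eq:ratio}
|R_h-1|\le2n^{-b/2}\quad\text{and}\quad\hat q_\beta\ge q/3\qquad\text{on }G .
\end{equation}
Put
\[
\omega_n(t)=\sup_{|u|\le n^{-b}}\frac{|(\phi f)(t-u)-(\phi f)(t)|}{f(t)} .
\]
Then $\omega_n\to0$ almost everywhere, and $\omega_n(t)\le C\exp\{C(1+|t|)^{\alpha-1}\}$. This bound has all moments under $f$. By \eqref{eq:ratio}, on $\Omega_n$ and for $y\in G$ we have $\|\hat s_\beta(y)-s(y)\|\le F_n(y)$, where $F_n=3A_n\mathbf 1_G/q$ and
\[
A_n(y)=\Big\|\frac1n\sum_if(y-T_i)\{\tX_i\phi(y-T_i)-s(y)\}\Big\|+\frac1n\sum_i\|\tX_i\|(\omega_nf)(y-T_i)+2n^{-b/2}\|s(y)\|\hat q(y).
\]
Define
\[
W(y)=\E[\|X\|^2(\phi^2f)(y-\beta_0^\top X)],\qquad W_n(y)=\frac{W(y)}{r_0}+\E[\|X\|^2(\omega_n^2f)(y-\beta_0^\top X)].
\]
The average in the first term of $A_n$ is centered, and $\|s\|^2q\le W$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, the second moments of the three terms are at most
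\[
CW/n,\qquad C(q+1/n)W_n,\qquad Cn^{-b}(q+1/n)W .
\]
Since $1/n\le q/r_0$ on $G$, we obtain $\E A_n^2\le CqW_n$ on $G$. By (B2) and dominated convergence,
\[
\int(1+|y|)^{\kappa-2}W_n(y)\,dy=\E\big[(1+|Y|)^{\kappa-2}\|X\|^2(\phi^2/r_0+\omega_n^2)(\epsilon)\big]\to0 .
\]
As $\kappa-2>1$, the Cauchy--Schwarz inequality gives $\int\sqrt{W_n}\to0$. Therefore
\begin{equation}\label{eq:env}
\E\int F_n^2q\le C\int W_n\to0,\qquad\sqrt n\,\E\int F_n|\hat q-q|\le C\int\sqrt{W_n}\to0 .
\end{equation}

\emph{Step 2: the expansion.} On $\Omega_n$, the functions $g_h=(\log R_h-h^\top s)\mathbf 1_G$ satisfy $g_0=0$ and $|g_h-g_{h'}|\le\|h-h'\|F_n$. Write $U^{\rm d}(\beta)-U^{\rm d}(\beta_0)=I_1+I_2+I_3$, where
\[
I_1=\sum_j\Big\{(\mathbf 1_G\log R_h)(\tY_j)-\int_Gq\log R_h\Big\},\qquad I_2=n\int_G(q-\hat q)\log R_h,\qquad I_3=n\int_G\hat q\log R_h .
\]
Note that $\int_{G^c}\|s\|^2q\to0$. Apply Lemma~\ref{lem:max} to $g_h$ conditionally on the $\tX_i$. With the first part of \eqref{eq:env}, this gives
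\[
I_1=h^\top\sum_js(\tY_j)+o_P(1)(1+n\|h\|^2).
\]

By the second part of \eqref{eq:env}, $I_2=-nh^\top\int_Gs(\hat q-q)+o_P(\sqrt n)\|h\|$. The corresponding integral over $G^c$ is a centered average with second moment at most $n^{-1}\int_{G^c}\|s\|^2q=o(1/n)$. Since $n\int s(\hat q-q)=\sum_i\psi(\tX_i)$,
\[
I_2=-h^\top\sum_i\psi(\tX_i)+o_P(\sqrt n)\|h\| .
\]

Finally, \eqref{eq:ratio} gives $\log R_h=R_h-1-\frac12(1+o(1))\log^2R_h$ uniformly on $G$. Both $\hat q_\beta$ and $\hat q$ integrate to one, so
\[
I_3=-n\int_{G^c}(\hat q_\beta-\hat q)-\frac n2(1+o(1))\int_G\hat q\log^2R_h .
\]
The first term is at most $\|h\|\sum_i\|\tX_i\|\int_{G^c}\{(|\phi|+\omega_n)f\}(y-T_i)\,dy$ in absolute value. By H\"older's inequality, Lemma~\ref{lem:geom}(a) and \eqref{eq:scales}, the coefficient of $\|h\|$ has mean
\[
n\,\E\big[\|X\|(|\phi|+\omega_n)(\epsilon)\mathbf 1\{Y\notin G\}\big]\le Cn(Nr_0/n)^{1-1/\kappa}\le CN^2r_0=o(\sqrt n).
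\]
For the second term, $\int F_n^2\hat q\le2\int F_n^2q=o_P(1)$ on $\Omega_n$. Also $\int_Gss^\top\hat q\to_P\Gamma_1$, by the law of large numbers and because $\E\int_{G^c}\|s\|^2\hat q\to0$. Hence
\[
I_3=-\frac n2h^\top\Gamma_1h+o_P(1)(1+n\|h\|^2).
\]
Adding the three terms completes the proof.
\end{proof}

\end{document}
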